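\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cl}{\operatorname{cl}}
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The indecision probability of Support Vector Machines and a Beta law for tied classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their analysis of subsampling, B\'arcenas, Gonz\'alez-Lima and Quiroz assume that the score of a support vector machine (SVM) is rarely close to zero. We ask when this is true. The difficulty lies in regions where the two classes are equally likely, since there the hinge risk does not determine the score. For the Laplace kernel with fixed cost, the assumption is proved in every dimension when the class probability is Lipschitz. On the line we find the exact limit law of the score. Where the classes are tied it is Beta$(1/3,1/3)$, rescaled to $[-1,1]$, for every cost, bandwidth and feature density. We also show that on the line no weaker modulus of continuity is sufficient. Linear and polynomial kernels are treated separately.
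\end{abstract}

\section{Introduction}

Most binary classifiers compute a real score and report its sign. The size of the score is commonly read as a degree of confidence, and it determines how accurately the training problem must be solved: an approximation with uniform error $\epsilon$ can alter a decision only where the score lies in $[-\epsilon,\epsilon]$. It is therefore useful to know how much probability that region carries.

Let $(X_i,y_i)$, $i\ge1$, be i.i.d. pairs in $\R^d\times\{-1,1\}$. Write $\mu$ for the law of $X_i$, and $\eta(x)=\Pr(y_i=1\mid X_i=x)$. Given a kernel $K$ with reproducing kernel Hilbert space $H$, and a fixed cost $C>0$, the soft margin $L^1$ SVM \cite{CV} solves
\begin{equation}\label{primal}
\underset{g\in H,\ b\in\R}{\mbox{minimize}}\quad \frac12\|g\|_H^2+C\sum_{i=1}^n\bigl(1-y_i(g(X_i)+b)\bigr)_+ .
\end{equation}
We denote by $F_n=g_n+b_n$ the score of any measurably chosen solution. Solutions are characterized by the existence of multipliers $\alpha_i\in[0,C]$ such that
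\begin{equation}\label{kkt}
g_n=\sum_i\alpha_iy_iK(X_i,\cdot),\qquad \sum_i\alpha_iy_i=0,\qquad
\alpha_i=\begin{cases}C&\mbox{if }y_iF_n(X_i)<1,\\ 0&\mbox{if }y_iF_n(X_i)>1.\end{cases}
\end{equation}
The \emph{indecision probability} is $I_n(\epsilon)=\mu\{x:|F_n(x)|\le\epsilon\}$. In order to compare subsample and full sample classifiers, B\'arcenas, Gonz\'alez-Lima and Quiroz \cite[Section 4]{BGQ} work with a Lipschitz kernel and postulate that
\begin{equation}\label{cond}
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}I_n(\epsilon)=0\qquad\mbox{almost surely.}
\end{equation}
Their experiments with the linear kernel suggest that $I_n(\epsilon)$ has a limit in $n$, roughly proportional to $\epsilon$. We ask when (\ref{cond}) can be proved, and what that limit is.

The theory of consistency gives part of the answer. Lin \cite{Lin} identified $\sgn(2\eta-1)$ as a minimizer of the hinge risk. Steinwart \cite{Ste} proved that, for universal kernels and suitable regularization, the scores approach the set of pointwise minimizers of that risk. This keeps them away from zero outside the \emph{tie set}
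\[
\cT=\{x:\eta(x)=1/2\}.
\]
On $\cT$, however, every number in $[-1,1]$ is a minimizer, so convergence of the risk, at any rate, says nothing about (\ref{cond}). In a different direction, Hable \cite{Hab} proved asymptotic normality of kernel estimators. That result concerns smooth losses and a regularization that does not vanish relative to the average loss, so it does not apply to (\ref{primal}). We know of no earlier limit law, or anti-concentration bound, for the score of (\ref{primal}) on a tie set with a kernel of infinite rank.

Our one-dimensional argument is related to the taut string method \cite{DK}, from which we borrow the idea of a critical initial slope. Taut strings in a tube around Brownian motion have been studied by Lifshits and Setterqvist \cite{LS}, Schertzer \cite{Sch}, and Lifshits and Podchishchailov \cite{LP}. The path relevant here is \emph{integrated} Brownian motion. The corresponding one-sided problem appears in Bertoin's work on the Burgers equation \cite{Ber}. The probability that integrated Brownian motion leaves an interval through a given end is known; see Bicout and Burkhardt \cite{BB}. Our contribution at this step is to reduce the SVM score to two independent exit problems and to solve the resulting equation in law.

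Section 2 gives the setting and describes the results. Section 3 deals with linear and polynomial kernels. Section 4 contains the three main theorems with their proofs, and Section 5 says what remains open.

\section{Indecision where the classes are tied}

As in \cite{BGQ}, we assume that $\mu$ has a density $f$, bounded above and away from zero on its compact support $\cS$. We also assume that both labels have positive probability. No condition is imposed on the shape of $\cS$ or on the number of support vectors. Our main results concern the Laplace kernel
\[
K(x,z)=\exp(-\gamma\|x-z\|),\qquad\gamma>0,
\]
which is Lipschitz and universal. They can be summarized as follows.
\begin{itemize}
\item[(i)] If $\eta$ is Lipschitz, then (\ref{cond}) holds in every dimension, with a polynomial rate in $\epsilon$ (Theorem \ref{alld}).
\item[(ii)] If moreover $d=1$, the score at a tied test point converges in law to a variable $\Theta$ with density
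\begin{equation}\label{beta}
\frac{(1-z^2)^{-2/3}}{\mathrm B(1/2,1/3)},\qquad -1<z<1 ,
\end{equation}
that is, $(1+\Theta)/2$ is Beta$(1/3,1/3)$. This determines $\lim_nI_n(\epsilon)$ (Theorem \ref{law}).
\item[(iii)] For $d=1$, condition (\ref{cond}) can fail under every modulus of continuity weaker than Lipschitz (Theorem \ref{sharp}).
\end{itemize}

Two observations help to interpret these statements.

\noindent 1. When the labels are fair coin tosses, the zero function minimizes the regularized population risk. Nevertheless, by (\ref{beta}), about $42\%$ of the test points on the line eventually receive a score larger than $0.9$ in absolute value. This proportion is the same for all fixed $C$ and $\gamma$.

\noindent 2. The proofs take place at the length scale
\[
h=n^{-1/(d+2)} .
\]
Heuristically, a bump of unit height and width $h$ costs about $h^{-1}$ in squared norm and gains about $\sqrt{nh^d}$ by fitting the noise, and this scale balances the two.

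Throughout, $a=2\eta-1$, $|E|$ is the Lebesgue measure of a set $E$, $B(x,r)$ is a closed ball, and $\cl(u)=\max(-1,\min(u,1))$. The letters $A$ and $c$ denote positive constants that may change from line to line. They depend only on the distribution, the kernel and $C$. We will use the Remez inequality of Brudnyi and Ganzburg \cite{BG}: for a cube $Q\subset\R^d$ and a nonzero polynomial $P$ of degree at most $p$,
\begin{equation}\label{remez}
|\{x\in Q:|P(x)|\le u\}|\le 4d\,|Q|\,\Bigl(u\big/\sup_Q|P|\Bigr)^{1/p}.
\end{equation}

\section{Linear and polynomial kernels}

For these kernels, (\ref{cond}) reduces to the transience of a random walk. Let $K(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ is a finite vector of polynomials of degree at most $p$. Let $\cP$ be the span of these polynomials and the constants.

\begin{proposition}\label{poly}
If $\dim\cP\ge3$ then, for any $\eta$, almost surely $I_n(\epsilon)\le A\epsilon^{1/p}$ for all large $n$ and all $\epsilon>0$.
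\end{proposition}

\begin{proof}
Write each $P\in\cP$ as $g_P+b_P$, with $g_P\in H$ and $b_P\in\R$ depending linearly on $P$. By optimality and equivalence of norms, $\|g_n\|_H\le\|g_{F_n}\|_H\le A\sup_{\cS}|F_n|$. Suppose that $\sup_{\cS}|F_n|<1$. Then all $\alpha_i$ equal $C$, and (\ref{kkt}) gives
\[
C\sum_{i\le n}y_iP(X_i)=\langle g_n,g_P\rangle_H\qquad\mbox{for all }P\in\cP .
\]
Thus the functional $P\mapsto\sum_{i\le n}y_iP(X_i)$ lies in a fixed bounded subset of the dual of $\cP$. As $n$ varies, this functional performs a random walk. Its steps are not confined to a proper subspace, because $\mu$ has a density, so in dimension at least three it is transient \cite{CF}. Hence $\sup_{\cS}|F_n|\ge1$ eventually, and (\ref{remez}) applies on a cube containing $\cS$.
\end{proof}

For the linear kernel with $d\ge2$ the bound is linear in $\epsilon$, in agreement with the experiments of \cite{BGQ}. The restriction on the dimension is needed. If $d=1$ and $\eta\equiv1/2$, the planar walk $\sum_{i\le n}y_i(1,X_i)$ is recurrent \cite{CF}. Along a subsequence, $\sum y_i=0$ and $w_n=C\sum y_iX_i\to0$. For large $n$ in this subsequence, $F_n(x)=w_nx$ satisfies (\ref{kkt}) and has $I_n(\epsilon)=1$.

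\section{Theoretical results for the Laplace kernel}

From now on $K(x,z)=k(x-z)$, where $k(x)=e^{-\gamma\|x\|}$. Put $s=(d+1)/2$. The Fourier transform $\widehat k(\omega)$ is a constant multiple of $(\gamma^2+\|\omega\|^2)^{-s}$, so $H$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm.

We will bound the score in terms of events that involve only nearby observations. Let $\mathcal X_n$ be the set of the first $n$ labeled points, and $\Pi_n$ a sample whose size is an independent Poisson variable of mean $n$.

\begin{proposition}\label{local}
(i) Fix $T>0$. Let $\zeta_n(x,\cdot)$ be uniformly bounded, jointly measurable functions that depend only on the labeled points in $B(x,Th)$. Then, almost surely,
\[
\int_{\cS}\zeta_n(x,\mathcal X_n)\,dx-\int_{\cS}\E\,\zeta_n(x,\Pi_n)\,dx\to0 .
\]
(ii) Let $x\in\cS$ be a Lebesgue point of $f$, and $\ell=\lambda h$ with $\lambda>0$ fixed. Let $\psi_n$ be bounded functions with a common compact support, converging uniformly to $\psi$. Then
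\[
(n\ell^d)^{-1/2}\sum_{(X_i,y_i)\in\Pi_n}y_i\,\psi_n\bigl((x-X_i)/\ell\bigr),
\]
minus its mean, converges in law to $N(0,f(x)\|\psi\|_2^2)$.
\end{proposition}

\begin{proof}
(i) Divide space into cubes of side $3Th$, and color them with $2^d$ colors according to the parities of their coordinates. Under $\Pi_n$, cubes of one color make independent contributions to the integral. There are $O(h^{-d})$ contributions, each of size $O(h^d)$. By Hoeffding's inequality, a deviation larger than a fixed $u>0$ has probability exponentially small in $h^{-d}$. Conditioning on $\#\Pi_n=n$ increases this probability by a factor of at most $e\sqrt n$, and the Borel--Cantelli lemma applies.

(ii) The second cumulant tends to $f(x)\|\psi\|_2^2$. The cumulant of order $j\ge3$ is $O((n\ell^d)^{1-j/2})$, and $n\ell^d\to\infty$.
\end{proof}

\subsection{The indecision condition in every dimension}

We first bound the norm of the solution, by a standard empirical process argument. This is the only step of this subsection that uses the regularity of $\eta$.

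\begin{proposition}\label{energy}
If $\eta$ is Lipschitz on $\cS$ then, almost surely, for all large $n$,
\begin{equation}\label{norm}
\|g_n\|_H\le Ah^{-s}.
\end{equation}
\end{proposition}

\begin{proof}
Extend $a$ to $\R^d$ with Lipschitz constant $L$. Restrict $\sgn a$ to the unit neighborhood of $\cS$, and convolve it with $h^{-d}\varphi(\cdot/h)$, where $\varphi$ is a smooth probability density supported in $B(0,1)$. The resulting function $g_0$ satisfies $|g_0|\le1$ and $\|g_0\|_H\le Ah^{-s}$. It equals $\sgn a$ at the points of $\cS$ where $|a|>Lh$.

Since $(1-yu)_+\ge1-y\cl(u)$, with equality for $|u|\le1$, comparison with $(g_0,0)$ in (\ref{primal}) gives
\begin{align}
\tfrac12\|g_n\|_H^2&\le\tfrac12\|g_0\|_H^2+C\sum_iy_i(\cl F_n-g_0)(X_i)\nonumber\\
&\le Ah^{-2s}+2CLnh+C\sum_i\bigl(y_i-a(X_i)\bigr)(\cl F_n-g_0)(X_i).\label{basic}
\end{align}
For $R\ge1$ let $\mathcal G_R=\{\cl(g+b):\|g\|_H\le R,\ b\in\R\}$; only $|b|\le R+1$ matters here. By the Birman--Solomjak theorem \cite{BS}, the $u$-entropy of $\mathcal G_R$ in the uniform norm on $\cS$ is at most $A(R/u)^{d/s}$ for $u\le1$. As $d/s<2$, Dudley's entropy integral and the bounded differences inequality give
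\[
\sup_{G\in\mathcal G_R}\Bigl|\sum_i\bigl(y_i-a(X_i)\bigr)G(X_i)\Bigr|\le A\sqrt n\,R^{d/(d+1)},
\]
except with probability $\exp(-cR^{2d/(d+1)})$. These probabilities are summable over $R=2^jh^{-s}$, $j\ge0$, and over $n$.

Define $v$ by $vh^{-s}=\max(\|g_n\|_H,\|g_0\|_H,h^{-s})$. Since $nh=\sqrt n\,h^{-d/2}=h^{-2s}$, inequality (\ref{basic}) eventually yields $v^2\le A(1+v^{d/(d+1)})$. Hence $v\le A$.
\end{proof}

Next we show that a small score rarely occurs very close to a point where the margin is reached.

\begin{proposition}\label{near}
Suppose that (\ref{norm}) holds, and let $\ell=\lambda h$ with $0<\lambda\le1/2$. Then
\[
\Bigl|\Bigl\{x\in\cS:\ |F_n(x)|\le\tfrac12,\ \sup_{B(x,\ell)}|F_n|\ge1\Bigr\}\Bigr|\le A\lambda^{1/(2d)} .
\]
\end{proposition}

\begin{proof}
Cover $\cS$ by grid cubes $Q$ of side $t=\sqrt\lambda\,h\ge\ell$, and let $Q^*$ be the concentric cube of side $3t$. The Bramble--Hilbert lemma (see \cite{DS} for fractional order) and the Sobolev embedding provide polynomials $P_Q$, of degree at most $d$, with
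\[
\sup_{Q^*}|F_n-P_Q|^2\le At^{2s-d}\,|g_n|^2_{H^s(Q^*)} .
\]
Here $|\cdot|_{H^s}$ is the seminorm of top order. The $Q^*$ have bounded overlap, so
\[
\sum_Q|Q|\sup_{Q^*}|F_n-P_Q|^2\le At^{2s}h^{-2s}=A\lambda^s .
\]
The cubes on which the error exceeds $1/8$ therefore have total volume at most $A\lambda^s$.

Consider any other cube that meets the set in the statement. Then $P_Q$ changes by at least $1/4$ between two points of $Q^*$ at distance at most $\ell$. Since $\sup_{Q^*}\|\nabla P_Q\|\le At^{-1}\sup_{Q^*}|P_Q|$, we get $\sup_{Q^*}|P_Q|\ge c\lambda^{-1/2}$. On the other hand, $|P_Q|\le1$ at every point of the set that lies in $Q$. By (\ref{remez}), these points have measure at most $A\lambda^{1/(2d)}|Q|$. Summing over $Q$ completes the proof.
\end{proof}

We now separate the singularity of the kernel. Fix a smooth function $\chi$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. For $0<\ell\le1$ set
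\[
k_0(x)=\chi(x/\ell)\,(k(x)-1),\qquad k_1=k-k_0,\qquad G(x)=\sum_i\alpha_iy_ik_1(x-X_i).
\]

\begin{proposition}\label{smooth}
With $m=d+2$, we have $\|\partial_1^mG\|_2\le A\ell^{s-m}\|g_n\|_H$.
\end{proposition}

\begin{proof}
The function $k_1$ is a Schwartz function, and $k_1-1=(1-\chi(\cdot/\ell))(k-1)$. Its derivatives of order $j\ge1$ vanish for $\|x\|<\ell/2$ and are $O(\|x\|^{1-j})$ elsewhere, uniformly in $\ell$. For $j\ge m$ their $L^1$ norms are thus $O(\ell^{2s-j})$. Taking $j=m$ and $j=m+d+1$, we obtain
\[
\|\omega\|^m|\widehat{k_1}(\omega)|\le A\ell^{2s-m}(1+\ell\|\omega\|)^{-s}\le A\ell^{s-m}\,\widehat k(\omega)^{1/2}.
\]
With $\sigma=\sum\alpha_iy_i\delta_{X_i}$ we have $G=k_1*\sigma$ and $\|g_n\|_H^2=(2\pi)^{-d}\int\widehat k\,|\widehat\sigma|^2$. The claim follows from Plancherel's identity.
\end{proof}

\begin{theorem}\label{alld}
Let $d\ge1$ and let $\eta$ be Lipschitz on $\cS$. There is $\kappa>0$, depending only on $d$, such that almost surely
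\[
\limsup_{n\to\infty}I_n(\epsilon)\le A\epsilon^{\kappa}\qquad\mbox{for all }\epsilon>0 .
\]
In particular, (\ref{cond}) holds.
\end{theorem}

\begin{proof}
The idea is that, where the margin is not reached, the score is a smooth function plus an explicit rough noise, and the two cannot cancel on a large set.

Take $n$ large enough for (\ref{norm}). Fix $0<\lambda\le1/2$ and put
\[
\ell=\lambda h,\qquad r=\lambda^4\ell,\qquad\epsilon=\lambda^{7m/2},\qquad
E=\Bigl\{x\in\cS:|F_n(x)|\le\epsilon,\ \sup_{B(x,\ell)}|F_n|<1\Bigr\}.
\]
By Proposition \ref{near}, $I_n(\epsilon)\le A(|E|+\lambda^{1/(2d)})$. If $x\in E$, every sample point in $B(x,\ell)$ has multiplier $C$. Hence
\begin{equation}\label{split}
F_n=U+G+b_n\quad\mbox{on }E,\qquad\mbox{where }U(x)=C\sum_iy_ik_0(x-X_i).
\end{equation}
The field $U$ does not involve the solution of (\ref{primal}).

\emph{Step 1: removing the smooth part.} Call $t=(t_0,\dots,t_m)\in[0,1]^{m+1}$ separated if any two of its coordinates differ by at least $\lambda$. The other $t$ have measure at most $A\lambda$. For separated $t$, take the divided difference weights $\prod_{i\ne j}(t_j-t_i)^{-1}$, which have modulus at least one, and rescale them to weights $c_j$ with $\sum|c_j|=1$. Define
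\[
D_tu(x)=\sum_{j=0}^mc_j\,u(x+rt_je_1),
\]
where $e_1$ is the first coordinate vector. This operator annihilates constants. By the Hermite--Genocchi formula, a divided difference of order $m$ is $1/m!$ times an average of the $m$-th derivative. With Proposition \ref{smooth} this gives
\[
\|D_tG\|_2\le r^m\|\partial_1^mG\|_2\le A\lambda^{4m},\qquad\mbox{so}\qquad|\{|D_tG|>\epsilon\}|\le A\lambda^m .
\]

Let $\cS^r$ be the $r$-neighborhood of $\cS$. The pairs $(x,t)$ for which all $m+1$ points $x+rt_je_1$ belong to $E$ have measure
\[
\int_{\cS^r}\Bigl(\int_0^1\mathbf 1_E(x+rue_1)\,du\Bigr)^{m+1}dx\ \ge\ \frac{|E|^{m+1}}{|\cS^r|^m},
\]
by Jensen's inequality. For such a pair with $t$ separated, $|D_tF_n(x)|\le\epsilon$. By (\ref{split}), either $|D_tG(x)|>\epsilon$ or $|D_tU(x)|\le2\epsilon$. Since $|\cS^r\setminus\cS|\to0$, it follows that
\begin{equation}\label{count}
|E|^{m+1}\le A(\lambda+N_n)+o(1),\qquad N_n=\int_{\cS}\int_{t\ \mathrm{separated}}\mathbf 1\{|D_tU(x)|\le2\epsilon\}\,dt\,dx .
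\end{equation}

\emph{Step 2: the noise survives.} Fix a separated $t$ and a Lebesgue point $x\in\cS$ of $f$. We have $\ell^{-1}k_0(\ell z)\to-\gamma\chi(z)\|z\|$ uniformly, and $n\ell^{d+2}=\lambda^m$. By Proposition \ref{local}(ii), under $\Pi_n$ the centered variable $D_tU(x)$ is asymptotically normal with variance
\[
C^2\gamma^2\lambda^mf(x)\|\psi\|_2^2,\qquad\psi(z)=\sum_jc_j\,\chi(z+\lambda^4t_je_1)\,\|z+\lambda^4t_je_1\| .
\]
Choose $j$ with $|c_j|\ge1/(m+1)$, and write $z=-\lambda^4t_je_1+\lambda^5w$ with $\|w\|\le1/2$. All the factors $\chi$ then equal one, and
\[
\psi(z)=\lambda^5c_j\Bigl(\|w\|+\sum_{i\ne j}\frac{c_i}{c_j}\,\bigl\|w+\lambda^{-1}(t_i-t_j)e_1\bigr\|\Bigr).
\]
By separation, the sum over $i\ne j$ has second derivatives bounded by $2(m+1)$ on $B(0,1/2)$. The functions whose weak second derivatives obey this bound form a closed subset of $L^2(B(0,1/2))$. This subset does not contain $w\mapsto-\|w\|$, so it lies at a positive distance from it. Hence $\|\psi\|_2^2\ge c\lambda^{5m}$, and the limiting standard deviation is at least $c\lambda^{3m}$.

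Convergence to a continuous distribution function is uniform. So, whatever the mean of $D_tU(x)$ may be, under $\Pi_n$ we have
\[
\limsup_n\Pr\bigl(|D_tU(x)|\le2\epsilon\bigr)\le A\epsilon\lambda^{-3m}=A\lambda^{m/2}\le A\lambda .
\]
Proposition \ref{local}(i) and Fatou's lemma give $\limsup_nN_n\le A\lambda$ almost surely. By (\ref{count}),
\[
\limsup_nI_n(\lambda^{7m/2})\le A\bigl(\lambda^{1/(d+3)}+\lambda^{1/(2d)}\bigr).
\]
It remains to take $\lambda=2^{-j}$, $j\ge1$, and use the monotonicity of $I_n$.
\end{proof}

\subsection{The limit law on the line}

Let $d=1$ and $\xi=2\gamma C\sum_iy_i\delta_{X_i}$. A \emph{free path} is a continuous function $Z$ with $Z''=-\xi$ in the sense of distributions. Any two free paths differ by an affine function. They serve as barriers for the score.

\begin{proposition}\label{barrier}
Suppose that both labels occur in the sample. Then $|F_n|\le1$ on $\R$. Moreover, for every free path $Z$ and every interval $[u,v]$:
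\begin{itemize}
\item[(i)] if $Z\le1$ on $[u,v]$ and $Z(u),Z(v)\le-1$, then $F_n\ge Z-\gamma^2(v-u)^2/4$ on $[u,v]$;
\item[(ii)] if $Z\ge-1$ on $[u,v]$ and $Z(u),Z(v)\ge1$, then $F_n\le Z+\gamma^2(v-u)^2/4$ on $[u,v]$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $\|g\|_H^2=(2\gamma)^{-1}\int(g'^2+\gamma^2g^2)$. The function $\tilde g=\cl(F_n)-\cl(b_n)$ satisfies $|\tilde g|\le|g_n|$ and $|\tilde g'|\le|g_n'|$, and clipping does not increase the loss. So $(\tilde g,\cl b_n)$ is also optimal, and strict convexity in $g$ gives $\tilde g=g_n$. Thus $F_n-\cl F_n$ is the constant $b_n-\cl b_n$. If this constant were not zero, clipping would strictly decrease the loss of one of the two classes. Hence $|F_n|\le1$, $|b_n|\le1$ and $|g_n|\le2$.

From $k''=\gamma^2k-2\gamma\delta_0$ we get $F_n''=\gamma^2g_n-2\gamma\sum\alpha_iy_i\delta_{X_i}$. By (\ref{kkt}), $\alpha_iy_i\ge Cy_i$ whenever $F_n(X_i)<1$. Therefore
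\[
F_n''\le2\gamma^2-\xi\qquad\mbox{on the open set }\{F_n<1\}.
\]
In case (i) put $\tilde Z(x)=Z(x)-\gamma^2(x-u)(v-x)$. Then $\tilde Z\le1$ on $[u,v]$, $\tilde Z''=2\gamma^2-\xi$, and $F_n\ge\tilde Z$ at $u$ and $v$. On a component of $\{F_n<\tilde Z\}\cap(u,v)$, the function $F_n-\tilde Z$ would be concave, negative, and zero at both ends, which is impossible. Case (ii) is symmetric.
\end{proof}

\begin{definition}
\emph{For $z\in(-1,1)$, let $\cL(z)$ be the set of continuous functions $Y$ on $\R$ with the following property: there are $v\in\R$ and $t_-<0<t_+$ such that $z+vt+Y(t)$ is less than $1$ on $[t_-,t_+]$ and less than $-1$ at $t_-$ and $t_+$. Let $\cL_T(z)$ be defined in the same way with $|t_\pm|\le T$.}
\end{definition}

The set $\cL_T(z)$ is open for uniform convergence on $[-T,T]$, and it increases to $\cL(z)$ as $T\to\infty$.

\begin{proposition}\label{exit}
Let $W$ be a two-sided standard Brownian motion, and $Y(t)=\int_0^tW(u)\,du$. Then $\Pr(Y\in\cL(z))\ge\Pr(\Theta>z)$, where $\Theta$ has density (\ref{beta}).
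\end{proposition}

\begin{proof}
Let $q(z,v)$ be the probability that $z+vt+Y(t)$, for $t\ge0$, goes below $-1$ before it reaches $1$. We derive this known probability \cite{BB} in the form we need. Let $\Gamma$ and $B$ be independent, with $\Gamma\sim\mathrm{Gamma}(1/3)$ of unit scale and $(1+B)/2\sim\mathrm{Beta}(1/6,1/6)$. We use two classical facts.
\begin{itemize}
\item[(a)] The integral of a Brownian motion started at $v$, up to its first visit to zero, has the law of $2v^3/(9\Gamma)$; see \cite{KM}.
\item[(b)] Points are polar for a symmetric stable process of index $1/3$. Started at $z\in(-1,1)$, the process leaves $(-1,1)$ downwards with probability $\Pr(B>z)$; see \cite{BGR}.
\end{itemize}
Observed at the inverse local time of $W$ at zero, $Y$ is a symmetric stable process of index $1/3$, by the strong Markov property and scaling. By polarity and quasi-left continuity, neither this process nor its left limits visit $\pm1-z$. Since $Y$ is monotone during each excursion of $W$, fact (b) gives $q(z,0)=\Pr(B>z)$.

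For $v\ne0$, the path is monotone until its velocity vanishes, and then it restarts from rest. By (a),
\[
q(z,v)=\Pr\Bigl(B>z+\frac{2v^3}{9\Gamma}\Bigr)=\Pr\Bigl(\tfrac92\,\Gamma(B-z)>v^3\Bigr).
\]
This formula also accounts for an exit before the velocity vanishes, because $|B|<1$.

The event defining $q(z,v)$ persists when $v$ decreases. Hence there is a critical slope $V$ such that the event holds for $v<V$ and fails for $v>V$. By the last formula, $V^3$ has the law of $\frac92\Gamma(B-z)$. The process $Y(-t)$, $t\ge0$, gives an independent copy $V'$. If $V+V'>0$, any $v$ with $-V'<v<V$ shows that $Y\in\cL(z)$.

Now $V+V'$ and $V^3+V'^3$ have the same sign. With $(\Gamma',B')$ an independent copy of $(\Gamma,B)$, we obtain
\[
\Pr(V+V'>0)=\Pr\Bigl(\frac{\Gamma B+\Gamma'B'}{\Gamma+\Gamma'}>z\Bigr).
\]
Because $1/3=1/6+1/6$, the four variables $\Gamma(1\pm B)/2$ and $\Gamma'(1\pm B')/2$ are independent $\mathrm{Gamma}(1/6)$. The ratio above is therefore $(\Gamma_+-\Gamma_-)/(\Gamma_++\Gamma_-)$, with $\Gamma_\pm$ independent $\mathrm{Gamma}(1/3)$. This is the law of $\Theta$.
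\end{proof}

\begin{theorem}\label{law}
Let $d=1$. Suppose that $\eta$ is differentiable, relative to $\cS$, at almost every point of $\cT$; this holds if $\eta$ is Lipschitz or of bounded variation. Let $X\sim\mu$ and $\Theta$ be independent of each other and of the sample, and set
\[
F_\infty=\begin{cases}\sgn(2\eta(X)-1)&\mbox{if }X\notin\cT,\\ \Theta&\mbox{if }X\in\cT.\end{cases}
\]
Then, almost surely, the law of $(X,F_n(X))$ given the sample converges weakly to the law of $(X,F_\infty)$. In particular, for $0<\epsilon<1$,
\[
\lim_{n\to\infty}I_n(\epsilon)=\frac{2\mu(\cT)}{\mathrm B(1/2,1/3)}\int_0^\epsilon\frac{dz}{(1-z^2)^{2/3}}
=(0.475\ldots)\,\mu(\cT)\,\epsilon+O(\epsilon^3).
\]
\end{theorem}

\begin{proof}
Let $x\in\cS$ be a Lebesgue point of $f$ and of $af$. We may ignore the null set of sample points. Put $h_x=(4\gamma^2C^2f(x)n)^{-1/3}\le Ah$ and
\[
Y_n^x(t)=-2\gamma C\sum_{X_i\ \mathrm{between}\ x\ \mathrm{and}\ x+th_x}y_i\,|x+th_x-X_i| .
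\]
As a function of $x+th_x$, this is the free path with value and slope zero at $x$. For $z\in(-1,1)$, once both labels have appeared, Proposition \ref{barrier} gives
\begin{equation}\label{implies}
Y_n^x\in\cL_T(z)\quad\Longrightarrow\quad F_n(x)\ge z-\gamma^2T^2h_x^2 .
\end{equation}

We estimate the probability of the event on the left under $\Pi_n$. By Proposition \ref{local}(ii) and the choice of $h_x$, the finite-dimensional laws of $Y_n^x-\E Y_n^x$ converge to those of $Y$. The derivative of $Y_n^x$ has bounded variance on $[-T,T]$, so the centered processes are bounded in probability in $H^1[-T,T]$. They are therefore tight in $C[-T,T]$, and converge there in law to $Y$. It remains to examine the mean.

For almost every $x\in\cT$ we have $a(x)=a'(x)=0$, since only countably many points of $\cT$ are isolated. At such a point,
\[
\sup_{|t|\le T}|\E Y_n^x(t)|\le ATnh\int_{|u-x|\le Th_x}|a(u)|f(u)\,du=o(nh^3)=o(1).
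\]
As $\cL_T(z)$ is open, $\liminf_n\Pr(Y_n^x\in\cL_T(z))\ge\Pr(Y\in\cL_T(z))$.

If $a(x)>0$, there is $c_x>0$ such that $\E Y_n^x(t)\le-c_xn^{1/3}t^2$ for $|t|\le T$ and large $n$. Taking $v=0$ and $t_\pm=\pm\tau$ in the definition of $\cL_T(z)$, we get
\[
\liminf_n\Pr(Y_n^x\in\cL_T(z))\ge\Pr\Bigl(\sup_{|t|\le\tau}Y(t)<1-z\Bigr).
\]
The right side tends to one as $\tau\to0$.

Let $J$ be an interval. Apply Proposition \ref{local}(i) to $f(x)\mathbf 1_J(x)\mathbf 1\{Y_n^x\in\cL_T(z)\}$, use Fatou's lemma and (\ref{implies}), and let $T\to\infty$. By Proposition \ref{exit}, almost surely, for every $z'<z$,
\[
\liminf_n\mu\{x\in J:F_n(x)>z'\}\ge\Pr(X\in J,\ F_\infty>z).
\]
Exchanging the labels gives, for every $z''>z$,
\[
\liminf_n\mu\{x\in J:F_n(x)<z''\}\ge\Pr(X\in J,\ F_\infty<z).
\]
These bounds hold simultaneously for all rational $z$ and all $J$ with rational endpoints. The variable $F_\infty$ has no atom in $(-1,1)$, so the right sides are continuous in $z$ and add up to $\mu(J)$. It follows that $\mu\{x\in J:F_n(x)\le z\}\to\Pr(X\in J,F_\infty\le z)$ for all $z\in(-1,1)$. Since $|F_n|\le1$ eventually, this proves the theorem.
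\end{proof}

\subsection{Sharpness of the Lipschitz condition}

A rougher class probability can hold the score near zero on most of the feature space.

\begin{theorem}\label{sharp}
Let $\mu$ be uniform on $[0,1]$ and $0<\delta<1$. Let $\Omega$ be a nondecreasing function with $\Omega(t)/t\to\infty$ as $t\downarrow0$. There exists $\eta:[0,1]\to[1/4,3/4]$, with $|\eta(x)-\eta(z)|\le\Omega(|x-z|)$ for $x\ne z$, such that almost surely
\[
\limsup_{n\to\infty}I_n(\epsilon)\ge1-\delta\qquad\mbox{for every }\epsilon>0 .
\]
\end{theorem}

\begin{proof}
Fix a smooth function $\psi$ supported in $(-1,1)$, with $|\psi|\le1$, $\psi(0)=-1$ and $\psi(\pm1/2)=1$. For $j\ge1$, and integers $M_j$ to be chosen, put
\[
\theta_j=\delta2^{-j-2},\qquad\ell_j=1/M_j,\qquad w_j=\theta_j\ell_j,\qquad n_j=\lceil4^{-j}M_j^3\rceil,
\]
\[
\Psi_j(x)=\sum_{i\in\mathbb Z}\psi\Bigl(\frac{x-i\ell_j}{w_j}\Bigr),\qquad a_j=-\frac{\Psi_j''}{2\gamma Cn_j}.
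\]
The Lipschitz constant of $a_j$ is at most $A4^j\theta_j^{-3}$ for every $M_j$, while $\|a_j\|_\infty\to0$ as $M_j\to\infty$. Since $\Omega(t)/t\to\infty$, all large $M_j$ give $|a_j(x)-a_j(z)|\le2^{-j}\Omega(|x-z|)$. Setting $n_0=1$, we choose the $M_j$ successively so that, in addition,
\[
n_{j-1}<n_j\le2\cdot4^{-j}M_j^3,\qquad\|a_j\|_\infty\le\frac{2^{-j-1}}{n_{j-1}},\qquad\ell_j\le\min(2^{-j},w_1,\dots,w_{j-1}).
\]
Then $\eta=(1+\sum_ja_j)/2$ has the required range and modulus of continuity.

Call a cell $J=[u,u+\ell_j]\subset[0,1]$, with $u\in\ell_j\mathbb Z$, \emph{clean} if it misses the supports of $a_1,\dots,a_{j-1}$. Its \emph{plateau} is $[u+w_j,u+\ell_j-w_j]$, where $\Psi_j=0$. The cells that meet the support of $a_i$, for a given $i<j$, have total length at most $4\theta_i$. So the union $P_j$ of the plateaus of clean cells has measure at least $1-4\sum_i\theta_i=1-\delta$.

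Take $n=n_j$ and a clean cell $J$. Let $Z$ be the free path with the same value and slope as $\Psi_j$ at $u$, and let $e_J=\sup_J|Z-\Psi_j|$. On $J$, the measure $-\E\xi$ has density $\Psi_j''-2\gamma Cn_j\sum_{i>j}a_i$, and the last term is at most $2\gamma C$ in modulus. For $x\in J$, the variance of $\xi((u,x])$ is at most $4\gamma^2C^2n_j\ell_j$. Integrating over $J$ gives
\[
\E\,e_J\le\gamma C\ell_j^2+2\gamma C\,(n_j\ell_j^3)^{1/2}\le A2^{-j}.
\]

Let $\mathcal B_j$ be the event that both labels occur among the first $n_j$ observations. On $\mathcal B_j$, Proposition \ref{barrier}(i) applies to $Z-e_J$ on $J$, and Proposition \ref{barrier}(ii) applies to $Z+e_J$ on $[u+w_j/2,u+\ell_j-w_j/2]$. Hence $|F_{n_j}|\le2e_J+\gamma^2\ell_j^2$ on the plateau, and
\[
\E\Bigl[\mathbf 1_{\mathcal B_j}\int_{P_j}|F_{n_j}(x)|\,dx\Bigr]\le A2^{-j}.
\]
These bounds are summable, and almost surely $\mathcal B_j$ holds for all large $j$. So $\int_{P_j}|F_{n_j}|\to0$ almost surely. By Markov's inequality, $\liminf_jI_{n_j}(\epsilon)\ge1-\delta$ for every $\epsilon>0$.
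\end{proof}

\section{Conclusions}

The indecision condition of \cite{BGQ} holds for linear and polynomial kernels whose space of scores has dimension at least three. It also holds for the Laplace kernel, in every dimension, when the class probability is Lipschitz. It does not follow from continuity of the class probability, nor from any H\"older condition of order less than one. On the line the limiting indecision probability is explicit, and it depends on the distribution only through the mass of the tie set.

Some questions are left open. The exponent $\kappa$ in Theorem \ref{alld} is small, and for $d\ge2$ we have proved neither a bound linear in $\epsilon$ nor the existence of a limit law. The proofs also rely on the singularity of the Laplace kernel at the origin, so they do not cover the Gaussian kernel.

\end{document}
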